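# Sublogarithmic Coupling for Swendsen-Wang at High Temperature and Large Degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Huber's bounding chain detects complete coupling of the Swendsen-Wang process in $O(\ln n)$ steps when $p\Delta\le b<1/2$, where $n$ is the number of nodes, $\Delta$ the maximum degree, and $p$ the edge probability. We give a bounding chain that, in this range and for large $\Delta$, needs only $O(\ln n/\ln\Delta)$ steps. This order is optimal. We also extend the range when $\Delta\ge(\ln n)^3$ and the number of colors $Q$ is fixed. For large $Q$, a second bounding chain detects complete coupling in $O(\ln n)$ steps up to $p\Delta=(1-o(1))\ln Q$. For every $Q\ge2$, the mixing time is $O(\ln n/\ln\Delta)$ whenever $p\Delta$ is bounded by a constant below the uniqueness threshold of the complete graph. This threshold is sharp.

## 1. INTRODUCTION

To sample with a Markov chain, one has to know when it has forgotten its starting state. A bounding chain settles this at run time. It keeps a short description of every state that the original chain could occupy, and once only one state fits the description, all trajectories have merged. Such a certificate bounds the mixing time, and coupling from the past [17] turns it into an exact sample.

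Huber [13] built a bounding chain for the Swendsen-Wang process [18] and showed that it finishes in logarithmic time at high temperature. Later analyses have widened the temperature range for mixing, but their bounds on general graphs are also logarithmic. On the complete graph, however, a constant number of steps is enough [9, 14].

Here we show that large degree alone produces this speedup. We give a bounding chain that gains a factor of $\ln\Delta$ over that of [13] when $p\Delta$ is a constant below $1/2$ and $\Delta$ is large. We then turn to graphs with $\Delta\ge(\ln n)^3$. For these, a second bounding chain covers an asymptotically optimal range of temperatures as the number of colors grows. A coupling of two copies gives the $\ln\Delta$ gain in mixing time up to the exact threshold, for any fixed number of colors.

## 2. SWENDSEN-WANG

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges, and maximum degree $\Delta\ge2$. Let $Q\ge2$ be an integer, $\beta>0$, and $p=1-e^{-\beta}$, so that $p\le\beta$. Colors are elements of $\mathbb Z_Q$. The ferromagnetic Potts model weights a coloring by a factor $e^\beta$ for each monochromatic edge. The random cluster distribution $\pi$ gives $A\subseteq E$ probability proportional to $p^{|A|}(1-p)^{m-|A|}Q^{c(A)}$, where $c(A)$ counts the components of $(V,A)$.

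**Swendsen-Wang Step:** $(A,p,Q)$

1. **Give** each component of $(V,A)$ an independent uniform color
2. **Draw** $\omega\subseteq E$ by including each edge independently with probability $p$
3. **Set** $A\leftarrow\{e\in\omega: e\text{ is monochromatic}\}$

The edge sets form a Markov chain with stationary distribution $\pi$, and the colorings form one whose stationary distribution is the Potts model. The mixing time $\tau(\epsilon)$ is the first time at which the total variation distance to stationarity is at most $\epsilon$ from every start. The mixing times of the two chains differ by at most one.

Huber's main theorem [13, Theorem 4.1] concerns the rate

$$\gamma_H=p\left[\frac{\Delta-2}{1-p(\Delta-1)}+2\right],$$

which is below 1 for $p<1/(2(\Delta-1))$. In that range, his bounding chain detects complete coupling by time $-\log_{\gamma_H}2m$ with probability at least $1/2$. Since $\gamma_H\ge p\Delta$, this bound has order $\ln m$ when $p\Delta$ is constant.

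Much more is now known about mixing. For bounded $\Delta$, Blanca et al. [3] proved $O(\ln n)$ mixing in the tree uniqueness region when $Q=2$. For general $Q$ their range includes $\beta<2/\Delta$, and $\beta<(1-o(1))\ln Q/(\Delta-1)$ as $Q\to\infty$. Guo and Pan [11] removed the dependence on $\Delta$, assuming spectral independence and bounded marginals. Blanca, Gheissari, Park, and Zhang [4] obtained $O(\ln n)$ throughout the uniqueness region on random regular graphs of fixed degree.

On the complete graph with $p=b/n$, the relevant constant is the uniqueness threshold

$$b_Q=\inf_{x>0}\left(x+\frac{Qx}{e^x-1}\right).$$

It satisfies $2=b_2\le b_Q\le Q$ and $b_Q\sim\ln Q$. The mixing time is $\Theta(1)$ for $b<b_Q$ and is unbounded for $b\ge b_Q$ [9, 14]. For $Q\ge3$ and $b_Q<b<Q$ it is exponential in $n$ [10]. We know of no earlier $o(\ln n)$ bound for general graphs when $p\Delta$ is a positive constant.

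Throughout, $N(v)$ is the set of neighbors of $v$, and for $f:V\to\mathbb R$ we write

$$\langle f\rangle_v=\frac1\Delta\sum_{x\in N(v)}f(x).$$

## 3. BOUNDING CHAINS

A complete coupling runs the chain from all starting states on one probability space. As in [13], a *bounding chain* is a Markov chain on pairs $(Y,Z)$ of disjoint edge sets, coupled to the original chain so that each step preserves the relation $Y\subseteq A\subseteq Y\cup Z$. We start it at $(\varnothing,E)$. If $Z_t=\varnothing$, then all trajectories agree at time $t$, and we say that complete coupling has been *detected*. The distance to stationarity at time $t$ is at most $\Pr(Z_t\ne\varnothing)$.

Huber [13, Section 5] observed that on a tree one can decide directly which edges are monochromatic, without choosing colors. Cycles in $G$ prevent this in general. Our observation is that only the cycles of $A\cup\omega$ matter, and at high temperature these are scarce even when $G$ is dense.

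Fix an ordering and an orientation of $E$. We attach to an edge $e=(u,v)$ a label $h(e)\in\mathbb Z_Q$, representing the color of $v$ minus the color of $u$. The *sum along a path* counts each label with a sign given by the direction of travel. In the multigraphs below, an edge that lies in both the old state and $\omega$ appears twice, and the two copies form a cycle.

**Swendsen-Wang Step with Labels:** $(A,p,Q)$

1. **Draw** $\omega$, and an independent uniform $\xi(e)\in\mathbb Z_Q$ for each $e\in\omega$
2. **Let** $H$ consist of the edges of $A$, all labeled 0
3. **For** each $e=(u,v)\in\omega$ in order:
   - **If** $u,v$ are not connected in $H$, set $h(e)\leftarrow\xi(e)$
   - **Else** let $h(e)$ be the sum along a path in $H$ from $u$ to $v$
   - In either case, **add** $e$ to $H$ with label $h(e)$
4. **Set** $A\leftarrow\{e\in\omega:h(e)=0\}$

To see that this is a Swendsen-Wang step, color the components of $A$ uniformly and reveal the differences across the edges of $\omega$ in order. If $u$ and $v$ are already connected in $H$, the next difference is the sum along any path between them. Otherwise it is uniform, because adding a constant to the colors in the $H$-component of $v$ changes nothing that has been revealed.

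**Bounding Chain Step with Labels:** $(Y,Z,p,Q)$

1. **Draw** $\omega$ and $\xi$ as above
2. **Let** $H^-\leftarrow Y$ with all labels 0, $H^+\leftarrow Y\cup Z$, and $Z'\leftarrow\varnothing$
3. **For** each $e=(u,v)\in\omega$ in order:
   - **If** $u,v$ are not connected in $H^+$, add $e$ to $H^-$ with label $\xi(e)$
   - **Else if** they are connected in $H^-$, add $e$ to $H^-$, labeled by the sum along a path in $H^-$ from $u$ to $v$
   - **Else** add $e$ to $Z'$
   - In every case, **add** $e$ to $H^+$
4. **Let** $Y\leftarrow\{e\in\omega:e\text{ received label 0 in line 3}\}$ and $Z\leftarrow Z'$

Suppose that $Y\subseteq A\subseteq Y\cup Z$, and use the same $\omega$ and $\xi$ in both procedures. Induction over line 3 shows that $H^-\subseteq H\subseteq H^+$ and that the labels of $H^-$ agree with those of $H$. Hence this is a bounding chain. With a union-find structure that stores offsets, a step costs $O((n+m)\ln n)$ operations.

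**Lemma 3.1.** *Each edge of $Z'$ lies on a cycle of $H^+$ together with an edge of the old set $Z$.*

*Proof.* When $e$ is put in $Z'$, its endpoints are joined by a path of $H^+$ that is not contained in $H^-$. So $e$ shares a cycle with an edge of $Z$ or with an earlier edge of $Z'$. Being equal or sharing a cycle is an equivalence relation on the edges of a loopless multigraph, whose classes are the blocks. The lemma follows by induction. ∎

## 4. BOUNDING CHAIN RUNNING TIME

**Theorem 4.1.** *Let $\rho$ be any number between the largest adjacency eigenvalue of $G$ and $\Delta$. Suppose that $2p\rho<1$, and set*

$$\gamma=\frac\Delta\rho\cdot\frac{2p}{(1-2p\rho)^3}.$$

*For every $Q\ge2$ and $t\ge1$, the bounding chain with labels satisfies $\Pr(Z_t\ne\varnothing)\le m\gamma^t$. Thus if $\gamma<1$, it detects complete coupling by time $\lceil-\log_\gamma2m\rceil$ with probability at least $1/2$. For fixed $b<1/2$, this time is $O(\ln n/\ln\Delta)$ whenever $p\Delta\le b$ and $\Delta\ge(1-2b)^{-6}$.*

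*Proof.* We trace uncertainty backward in time, in the spirit of information percolation [16]. Let $\omega_i$ be the set drawn in step $i$, so that $Y_i\cup Z_i\subseteq\omega_i$ for $i\ge1$. Form a multigraph on $V$ whose $i$th *layer* is a copy of $\omega_i$.

Suppose that $Z_t\ne\varnothing$. By Lemma 3.1, there are edges $z_1,\dots,z_t$, with $z_i$ in layer $i$, such that for $i\ge2$ some cycle $C_i$ in layers $i-1$ and $i$ contains both $z_{i-1}$ and $z_i$.

We extract paths $P_i\ni z_i$ from these cycles. Let $P_1$ be the single edge $z_1$. Given $P_{i-1}$, cut $C_i$ at every node that lies on $P_{i-1}$, and let $P_i$ be the arc containing $z_i$. Both endpoints of $z_{i-1}$ are cut points. So $P_i$ is a path with two distinct ends on $P_{i-1}$ and no interior node on $P_{i-1}$.

No edge of the multigraph is used twice. If $P_i$ has length one, its edge is in layer $i$, which $P_{i-1}$ does not use. If $P_i$ is longer, each of its edges has an endpoint off $P_{i-1}$. Paths whose indices differ by two or more use disjoint layers. A given candidate sequence, with lengths $\ell_1=1,\ell_2,\dots,\ell_t$, is therefore present with probability $p^{\ell_1+\dots+\ell_t}$.

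It remains to count candidates. Let $\mathbf A$ be the adjacency matrix. For $\ell\ge2$, the number of paths of length $\ell$ from $u$ to $v$ in $G$ is at most

$$(\mathbf A\mathbf 1_u)^{\mathsf T}\mathbf A^{\ell-2}(\mathbf A\mathbf 1_v)\le\Delta\rho^{\ell-2}.$$

The bound $\Delta\rho^{\ell-2}$ also holds for $\ell=1$, since $\rho\le\Delta$. Given $P_{i-1}$, there are $\binom{\ell_{i-1}+1}2$ choices for the ends of $P_i$, and each edge of $P_i$ has two possible layers. Hence

$$
\begin{aligned}
\Pr(Z_t\neq\varnothing)&\le mp\sum_{\ell_2,\dots,\ell_t\ge1}\ \prod_{i=2}^t\binom{\ell_{i-1}+1}2(2p)^{\ell_i}\Delta\rho^{\ell_i-2}\\
&\le mp\left[\sum_{\ell\ge1}\binom{\ell+1}2(2p)^\ell\Delta\rho^{\ell-2}\right]^{t-1}=mp\gamma^{t-1}\le m\gamma^t.
\end{aligned}
$$

For the last assertion take $\rho=\Delta$. Then $\gamma\le\Delta^{-1}(1-2b)^{-3}\le\Delta^{-1/2}$. ∎

The table compares the two rates at $p=1/(4\Delta)$, with $\rho=\Delta$.

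| $\Delta$ | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|
| Huber | 0.308 | 0.331 | 0.333 | 0.333 |
| Theorem 4.1 | 0.4 | 0.04 | 0.004 | 0.0004 |

Huber's bound remains the better one for small $\Delta$, and when $p\Delta$ is very close to $1/2$.

The use of the largest eigenvalue follows Hayes' work on single-site chains [12]. If $\rho$ is this eigenvalue, then $\Delta\le\rho^2$, and so $p\le1/(7\rho)$ gives $\gamma<0.8$. Planar graphs have $\rho=O(\sqrt\Delta)$, so for them $p$ may be of order $\Delta^{-1/2}$.

### 4.1. A Lower Bound

When $p\Delta$ is a positive constant, the order $\ln n/\ln\Delta$ cannot be improved, even for the mixing time.

**Theorem 4.2.** *If $G$ is a tree and $p\le1/2$, then $\tau(1/4)\ge\ln(m/16)/(2\ln(2/p))$.*

*Proof.* On a tree, the step with labels moves the edges independently. An edge of $A$ stays with probability $p$, and any other edge enters with probability $p/Q$. This two-state chain has second eigenvalue $\lambda=p(1-1/Q)\ge p/2$, and its stationary probability of being present is at most $p$.

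Start from $A=E$. The mean of $|A_t|$ exceeds its stationary value by at least $m\lambda^t/2$, and both variances are at most $m/4$. By Chebyshev's inequality, the distance to stationarity is at least $1-8/(m\lambda^{2t})$. This is at least $1/2$ as long as $m\lambda^{2t}\ge16$. ∎

### 4.2. Many Colors

When $Q$ is large, an isolated node can usually avoid the colors of its neighbors in $\omega$, even if those colors are unknown. We use a rule similar to the compress update of Bhandari and Chakraborty [2] for proper colorings.

Let $d=\lceil10\ln Q\rceil$, and assume $d<Q$. Give each node an independent coin that shows heads with probability $d/Q$. A node is *flagged* if its coin shows heads or its degree in $\omega$ exceeds $d$. The *avoidance rule* colors a node $x$ as follows.

- If $x$ has degree above $d$ in $\omega$, it takes a uniform color.
- Otherwise, take the lexicographically first set of $d$ colors containing the colors of all previously colored $\omega$-neighbors of $x$. On heads, $x$ takes a uniform color inside this set. On tails, it takes a uniform color outside.

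Given $\omega$ and the earlier colors, the color of $x$ is uniform. An unflagged node differs from all its earlier $\omega$-neighbors.

**Bounding Chain Step with Avoidance:** $(Y,Z,p,Q)$

1. **Draw** $\omega$ and the coins
2. **Let** $\Gamma$ be the set of endpoints of edges in $Y\cup Z$, and $U\subseteq\Gamma$ the union of the components of $(V,Y\cup Z)$ that contain an edge of $Z$
3. **Let** $S$ be the set of nodes outside $\Gamma$ that have an $\omega$-neighbor in $U$
4. **Color** the components in $\Gamma\setminus U$ uniformly, and then the nodes outside $\Gamma\cup S$ one at a time by the avoidance rule
5. **Let** $Y$ be the set of monochromatic edges of $\omega$ with both endpoints outside $U\cup S$
6. **Let** $Z$ be the set of edges of $\omega$ that join $U$ to $\Gamma$ or have a flagged endpoint in $S$

A bounded state $A$ has the same components as $Y\cup Z$ outside $U$, so it can use the colors of line 4. It then colors its components in $U$ uniformly, and finally colors $S$ by the avoidance rule. This is a valid Swendsen-Wang step.

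If a monochromatic edge of $\omega$ meets $S$, then its later endpoint lies in $S$ and is flagged. If it meets $U$ but not $S$, then it joins $U$ to $\Gamma$. So lines 5 and 6 bound the new state.

**Theorem 4.3.** *There is an absolute constant $Q_0$ with the following property. Suppose that $Q\ge Q_0$, that $n$ is sufficiently large in terms of $Q$, that $\Delta\ge(\ln n)^3$, and that*

$$\beta\Delta\le\ln Q-5\ln\ln Q.$$

*Then the bounding chain with avoidance detects complete coupling by time $Q+\lceil\log_24n\rceil$ with probability at least $1/2$.*

The leading term $\ln Q$ is best possible, since the complete graph mixes exponentially slowly just above $b_Q\sim\ln Q$.

The proof needs a concentration estimate, which we use again in Section 5. Call a random function $\zeta:V\to\mathbb R$ *$K$-concentrated* if, for all weights $w_x\ge0$ and all $r>0$,

$$\Pr\Big(\sum_xw_x\zeta(x)>r\Big)\le\exp\Big(-\frac{r^2}{2K^2\sum_xw_x^2}\Big).$$

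**Lemma 4.4.** *Let $I(x)$, $x\in V$, be increasing $\{0,1\}$-valued functions of independent bits. Call a bit pivotal for $x$ if $I(x)=1$ and setting that bit to 0 makes $I(x)=0$. Suppose that, in every outcome, each node has at most $K$ pivotal bits and each bit is pivotal for at most $K$ nodes. Then $I-\mathbb EI$ is $K$-concentrated.*

*Proof.* Let $F$ be a function of independent variables, and let $F_i$ be its infimum over the $i$th variable. If $\sum_i(F-F_i)^2\le v$ always, then $\Pr(F-\mathbb EF>r)\le e^{-r^2/(2v)}$ [5, Theorem 6.7]. For $F=\sum w_xI(x)$, the difference $F-F_i$ is the total weight of the nodes for which bit $i$ is pivotal. By Cauchy-Schwarz we may take $v=K^2\sum w_x^2$. ∎

*Proof of Theorem 4.3.* Put $b=\ln Q-5\ln\ln Q$ and $\eta=2d/Q$. Even if up to two specified edges at a node are known to be in $\omega$, the node is flagged with probability at most

$$d/Q+\big(eb/(d-1)\big)^{d-1}\le\eta.$$

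Let primes denote the next state. By construction,

$$\text{each edge of }Y'\cup Z'\text{ has both ends in }\Gamma,\text{ or a flagged end outside }\Gamma.\tag{1}$$

We first show that $\Gamma$ becomes sparse. For $x\in\Gamma$, let $I(x)$ indicate that $x$ meets an edge of $\omega$. Its mean is at most $1-e^{-b}$. For $x\notin\Gamma$, let $I(x)$ indicate that $x$ or one of its $\omega$-neighbors is flagged. Its mean is at most $(1+b)\eta$. By (1), $1_{\Gamma'}\le I$.

The event $I(x)=1$ is certified by at most $d+2$ bits. Removing one bit can unflag only nodes of $\omega$-degree at most $d+1$, and at most two of those. So Lemma 4.4 applies with $K=2d+4$. Except with probability $ne^{-\eta^2\Delta/(2K^2)}\le n^{-1}$, every $v$ satisfies

$$\langle1_{\Gamma'}\rangle_v\le(1-e^{-b})\langle1_\Gamma\rangle_v+(2+b)\eta.$$

Since $(1-e^{-b})^Q\le\eta$, with probability $1-o(1)$ we have

$$\max_v\langle1_\Gamma\rangle_v\le\theta:=(3+b)\eta e^b\tag{2}$$

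at all times from $Q$ to $Q+\lceil\log_24n\rceil$. Here $\theta$ has order $(\ln Q)^{-3}$. For large $Q$, therefore, $\sqrt\eta\le\theta\le1$ and $3b\sqrt\theta\le1/5$.

Next we show that $U$ shrinks when (2) holds. A flagged node of $S$ is joined to $U$ by an edge of $Z'$. Hence every component making up $U'$ contains a node of $U$, and it has at least two nodes. So $|U'|$ is at most twice the number of paths $x_0,\dots,x_\ell$ in $Y'\cup Z'$ with $x_0\in U$ and $\ell\ge1$.

By (1), $x_1$ is in $\Gamma$ or is flagged, and so is at least one of any two consecutive nodes. Thus there are disjoint sets of $i$ and $j$ positions among $1,\dots,\ell$, with $i+j\ge\ell/2$, holding nodes of $\Gamma$ and flagged nodes respectively. There are at most $3^\ell$ such patterns.

For a given pattern and $x_0$, (2) leaves at most $\theta^i\Delta^\ell$ paths, each contained in $\omega$ with probability $p^\ell$. Condition on this event. Finner's inequality [8] says that $\mathbb E\prod f_k\le\prod(\mathbb Ef_k^2)^{1/2}$ when each independent variable enters at most two of the $f_k$. So the $j$ flags all occur with probability at most $\eta^{j/2}\le\theta^j$. It follows that

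$$\mathbb E\big[|U'|\ \big|\ Y,Z\big]\le2|U|\sum_{\ell\ge1}(3b\sqrt\theta)^\ell\le|U|/2.$$

By Markov's inequality, $U$ is nonempty at the stated time with probability at most $1/4+o(1)$. ∎

## 5. SWENDSEN-WANG ON GRAPHS OF LARGE DEGREE

For the mixing time, we can obtain the optimal speed and the optimal range together.

**Theorem 5.1.** *Fix $Q\ge2$ and $b<b_Q$. There is a constant $C=C(Q,b)$ such that, on every graph with $\Delta\ge(\ln n)^3$ and for all $\beta\le b/\Delta$,*

$$\tau(\epsilon)\le C\,\frac{\ln(n/\epsilon)}{\ln\Delta}\qquad(0<\epsilon\le1/2).$$

In particular, $\tau(1/4)=O(1)$ in this range when $\Delta\ge n^c$ for a fixed $c>0$. The complete graph shows that the theorem is false for every $b>b_Q$.

We work with the chain on colorings. As in the burn-in method of Dyer and Frieze [7], we show that the chain reaches a set of well-behaved states, and we apply path coupling [6] there.

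In this section $C$ denotes a constant, depending only on $Q$ and $b$, that may change from line to line. We may assume that $b\ge1$. We may also assume that $n$ is large, because each step has $\omega=\varnothing$ with probability at least $e^{-bn/2}$, and this proves the theorem for bounded $n$.

Since $b<Q$, we can fix $\theta_*>0$ with $b(1/Q+4\theta_*)<1$. Put $a=1/Q+3\theta_*$, and for a coloring $\sigma$ let

$$B(\sigma)=\{v:\langle1_{\sigma=c}\rangle_v>a\text{ for some color }c\}.$$

Call $\sigma$ *balanced* if $B(\sigma)=\varnothing$.

### 5.1. Balanced Colorings

**Lemma 5.2.** *Steps from two balanced colorings at Hamming distance $h$ can be coupled so that the expected distance afterward is at most $Ch/\sqrt\Delta$.*

*Proof.* Pass from one coloring to the other by changing the $h$ nodes in a uniformly random order. After any fixed number of changes, the number of nodes of color $c$ in $N(v)$ has mean at most $a\Delta$. It equals a constant plus the difference of two hypergeometric variables, each with at most $\Delta$ draws. By Hoeffding's inequality, it exceeds $(a+\theta_*)\Delta$ with probability at most $2e^{-\theta_*^2\Delta/2}$. So for some order, every node has at most $(a+\theta_*)\Delta$ neighbors of each color at every stage. By composing couplings, it is enough to treat two such colorings that differ at a single node $u$.

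Let the two copies retain the same edges away from $u$, and condition on these edges. Let $C_w$ be the resulting component of $w$ in $V\setminus\{u\}$. Its size is dominated by the total size of a branching process with binomial offspring of mean at most $(a+\theta_*)b<1$. Hence $\mathbb E|C_w|^2\le C$, and

$$X=p\sum_{w\in N(u)}|C_w|\quad\text{satisfies}\quad\mathbb EX^2\le C.$$

List the components as $V_1,V_2,\dots$, and consider either copy. The new color of $u$ is uniform. Given that color, each $V_i$ independently copies it with some probability $p_i\le p|V_i\cap N(u)|$, and otherwise takes a uniform color. Note that $\sum p_i|V_i|\le X$ and $\sum p_i^2\le pX$.

Relative entropy is at most the $\chi^2$ divergence, so the mutual information between the colors of $u$ and $V_i$ is at most $Qp_i^2$. By conditional independence, the mutual information between the color of $u$ and all the other colors is at most $QpX$. Let $\mu_i$ be the law of the color of $u$ given the colors of $V_1,\dots,V_i$, and let $\nu$ be uniform on $\mathbb Z_Q$. Pinsker's inequality gives

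$$\mathbb E|\mu_i-\nu|_{TV}\le\sqrt{QpX}\qquad\text{for all }i.$$

Following Marton [15], generate the colors of $V_1,V_2,\dots$, and finally of $u$, one at a time, coupling each optimally with a fresh uniform color. The conditional law for $V_i$ is $(1-p_i)\nu+p_i\mu_{i-1}$, which is at distance $p_i|\mu_{i-1}-\nu|_{TV}$ from $\nu$. The expected number of nodes that differ from the uniform reference colors is therefore at most $(1+X)\sqrt{QpX}$.

The reference colors have the same law for both copies, so we may take them to be equal. Averaging over $X$ bounds the expected distance by $C\sqrt p\le C/\sqrt\Delta$. ∎

### 5.2. Reaching a Balanced Coloring

The threshold $b_Q$ enters through the following inequality. When only one $y_c$ is nonzero, its left side is the familiar recursion for the giant component on the complete graph (compare [9]). Write $\varphi(y)=1-e^{-by}$.

**Lemma 5.3.** *There is $\delta\in(0,\theta_*]$ such that, whenever $\theta_*\le z\le1$, $0\le\theta\le z$, $y_c\ge0$, and $\sum_cy_c\le z$,*

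$$\theta\max_c\varphi(y_c)+\frac{1-\theta}Q\sum_c\varphi(y_c)\le z-\delta.$$

*Proof.* The left side is nondecreasing in $\theta$, so take $\theta=z$. By compactness it suffices to show that it is then less than $z$. This is clear for $z=1$.

For $z<1$, put $r=(1-z)/Q$ and $x=\ln(1+z/r)$, and suppose that $y_1$ is largest. The left side equals $(z+r)\varphi(y_1)+r\sum_{c\ne1}\varphi(y_c)$. The tangent lines of the concave function $\varphi$ at $x/b$ and at 0 give

$$(z+r)\varphi(y_1)\le z+r(by_1-x),\qquad\varphi(y_c)\le by_c.$$

So the left side is at most $z+r(bz-x)$. Finally, $x/z=x+Qx/(e^x-1)\ge b_Q>b$. ∎

On a general graph, the numbers $y_c$ seen from a node may be correlated with whether that node lies in a large component. We handle this by a union bound over all approximate values of the $y_c$. The idea that neighborhood averages have few approximate values is central in the mean-field theory of Basak and Mukherjee [1]. We need a version whose cost is proportional to $|B(\sigma)|$ rather than to $n$.

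**Lemma 5.4.** *Fix $K$ and $\alpha>0$, and let $n$ be large. Let $\zeta$ be $K$-concentrated, and let $\mathcal F$ be a nonrandom, nonempty family of subsets of $V$. With probability at least $1-n^{-4}$, every $W\in\mathcal F$ satisfies*

$$|\{v:\langle1_W\zeta\rangle_v>\alpha\}|\le8K^2\alpha^{-2}\ln|\mathcal F|.$$

*Proof.* Suppose that for some $W$ the set on the left has size $j$ exceeding the bound. Put $r=\lceil j/\Delta\rceil$, and draw $v_1,\dots,v_r$ independently and uniformly from that set. Let $w_x$ count the $i$ with $x\in N(v_i)$. Then

$$\mathbb E\sum_xw_x^2\le r\Delta+r(r-1)\Delta^2/j\le2r\Delta.$$

So some $r$-tuple has $\sum w_x^2\le2r\Delta$ and $\sum_{x\in W}w_x\zeta(x)>\alpha r\Delta$.

For a fixed tuple and a fixed $W$, this event has probability at most $\exp(-\alpha^2r\Delta/(4K^2))$. Since $r\Delta\ge j$, only values of $r$ with $|\mathcal F|\le\exp(\alpha^2r\Delta/(8K^2))$ can arise. The total probability is thus at most $\sum_{r\ge1}n^r\exp(-\alpha^2r\Delta/(8K^2))$, which is below $n^{-4}$ because $\Delta\ge(\ln n)^3$. ∎

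**Lemma 5.5.** *Let $k=\lceil2/\delta\rceil$. Run the chain from any coloring $\sigma_0$, and put $M=|B(\sigma_0)|$. With probability at least $1-Cn^{-4}$,*

$$|B(\sigma_t)|\le CM\quad(t\le k),\qquad|B(\sigma_{k+1})|\le CM(\ln n)^2/\Delta.$$

*Proof.* Define $\kappa$ by $(5b+3k+2)\kappa=\delta/2$, and put $\theta_t=\max\{\theta_*,1-t\delta/2\}$. Thus $\theta_0=1$ and $\theta_k=\theta_*$. We repeatedly use the counting bound

$$|\{v:\langle1_D\rangle_v>\alpha\}|\le|D|/\alpha\qquad(D\subseteq V).\tag{3}$$

*Step 1: Large components.* For each time $t$, define $s_t^0\equiv1$ and

$$y^j_{t,c}(x)=\langle s_t^j1_{\sigma_t=c}\rangle_x,\qquad s_t^{j+1}(x)=\varphi\big(y^j_{t,\sigma_t(x)}(x)\big).$$

These functions are nonincreasing in $j$. Let $A_t$ be the set of edges retained from $\sigma_t$, so that $\sigma_{t+1}$ colors the components of $A_t$.

Given $\sigma_t$, the probability that $x$ begins a path of length $j$ in $A_t$ is at most $s_t^j(x)$. Indeed, suppose this holds for $j$, and let $w$ be a neighbor of $x$ with the same color. The event that $\{x,w\}$ is retained and $w$ begins a path of length $j$ avoiding $x$ is increasing, and has probability at most $ps_t^j(w)$. By Harris' inequality, none of these events occurs with probability at least

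$$\prod_w\big(1-ps_t^j(w)\big)\ge\exp\Big(-\beta\sum_ws_t^j(w)\Big)\ge1-s_t^{j+1}(x).$$

Choose $J$ with $(ab)^J\le\kappa/2$, and an integer $K\ge\kappa^{-1}\sum_{i=0}^{J+k}b^i$. Let $L_t$ be the set of nodes whose component in $A_t$ has more than $K$ nodes. A node of $L_t$ either begins a path of length $J+k+1$, or has more than $K$ nodes within distance $J+k$ in $A_t$. Markov's inequality therefore gives

$$\Pr(x\in L_t\mid\sigma_t)\le s_t^{J+k+1}(x)+\kappa.\tag{4}$$

Membership in $L_t$ is certified by $K$ edges, and deleting an edge removes at most $2K$ nodes from $L_t$. So by Lemma 4.4, given $\sigma_t$, the first of the functions

$$1_{L_t}(x)-\Pr(x\in L_t\mid\sigma_t),\qquad1_{x\notin L_t}\big(1_{\sigma_{t+1}(x)=c}-1/Q\big)\tag{5}$$

is $2K$-concentrated. Given $A_t$, so is the second, by Hoeffding's inequality applied to the components of size at most $K$.

*Step 2: Bounded growth.* Let $S_t=\{x:s_t^J(x)>\kappa\}$. Put $D_0=\varnothing$ and

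$$D_{j+1}=B(\sigma_t)\cup\{v:\langle1_{D_j}\rangle_v>\kappa(1-ab)/(2b)\}.$$

Since $\varphi(y)\le by$, induction gives $s_t^j\le(ab)^j+\kappa/2$ outside $D_j$. Hence $S_t\subseteq D_J$, and (3) yields $|S_t|\le C|B(\sigma_t)|$.

Apply Lemma 5.4 to the functions (5), with $\mathcal F=\{V\}$ and $\alpha=\kappa$. Except with probability $Cn^{-4}$, for all $v$, $c$, and $t\le k$,

$$\langle1_{L_t}\rangle_v\le\langle1_{S_t}\rangle_v+3\kappa,\qquad\langle1_{\sigma_{t+1}=c}\rangle_v\le\langle1_{L_t}\rangle_v+1/Q+\kappa.$$

As $3\kappa\le\theta_*$, this gives

$$B(\sigma_{t+1})\subseteq\{v:\langle1_{L_t}\rangle_v>2\theta_*\}\subseteq\{v:\langle1_{S_t}\rangle_v>\theta_*\}.\tag{6}$$

By (3), there is a constant $C_1$ such that $|B(\sigma_t)|$ and $|S_t|$ are at most $C_1M$ for all $t\le k$. This is the first assertion, and we work on this event from now on.

*Step 3: A partition with few possibilities.* Let $q=6\kappa^{-2}\ln n/\Delta$, which is less than 1 for large $n$. Consider a triple $(t,j,c)$ with $1\le t\le k$ and $J\le j\le J+k$. The function $f=s_t^j1_{\sigma_t=c}1_{S_t}$ satisfies $|\langle f\rangle_x-y^j_{t,c}(x)|\le\kappa$ for every $x$.

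Form a set $T$ by including each $x$ independently with probability $qf(x)$. By Chernoff's bound, $|\langle1_T\rangle_x/q-\langle f\rangle_x|\le\kappa$ for all $x$, except with probability $2/n$. By Markov's inequality, $|T|\le2qC_1M$ with probability at least $1/2$. For each triple, fix a set $T$ with both properties.

The *type* of $x$ is the list of the integers $\lfloor\langle1_T\rangle_x/(q\kappa)\rfloor$ over all triples. Each entry lies between 0 and $1+1/\kappa$, so the number of possible types is a constant $R$. The nodes of one type form a *class*. On a class, each of the functions $y^j_{t,c}$ varies by at most $5\kappa$.

The class of a given type is determined by the sets $T$, and each of these has at most $(n+1)^{2qC_1M}$ possible values. So this class belongs to a nonrandom family $\mathcal F$ with

$$\ln|\mathcal F|\le CM(\ln n)^2/\Delta.$$

Call a set *small* if it has at most $CM(\ln n)^2/\Delta$ nodes. A bounded union of small sets is small. By (3), if $D$ is small, then so is $\{v:\langle1_D\rangle_v>\kappa\}$. We use these facts only a bounded number of times.

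For each type, apply Lemma 5.4 to the functions (5) with $\alpha=\kappa/(QR)$. The lemma holds simultaneously over $\mathcal F$, so it does not matter that the classes depend on the whole trajectory. Except with probability $Cn^{-4}$, the following hold for all $v$ outside a small set, all classes $W$, all colors $c$, and all $t\le k$:

$$\langle1_{W\cap L_t}\rangle_v\le\langle1_W(s_t^{J+k+1}+\kappa)\rangle_v+\kappa/R,\tag{7}$$

$$\langle1_{W\setminus L_t}1_{\sigma_{t+1}=c}\rangle_v\le\langle1_{W\setminus L_t}\rangle_v/Q+\kappa/(QR).\tag{8}$$

Here (7) uses (4). The rest of the proof is deterministic.

*Step 4: The large components shrink.* Define the excess

$$e_t(v,W)=\max\{0,\ \langle1_{W\cap L_t}\rangle_v-\theta_t\langle1_W\rangle_v\}.$$

We claim that for each $t\le k$,

$$\sum_We_t(v,W)\le3t\kappa\quad\text{for all }v\text{ outside a small set.}\tag{9}$$

This holds at $t=0$, since $\theta_0=1$. Assume it for some $t<k$, and abbreviate $s^j=s_{t+1}^j$ and $y^j_c=y^j_{t+1,c}$.

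Let $J\le j\le J+k$ and $\theta_t\le z\le1$, and put $D=\{x:\langle s^j\rangle_x>z\}$. We show that, wherever (8) holds,

$$\langle1_Ws^{j+1}\rangle_v\le(z-\delta+5b\kappa)\langle1_W\rangle_v+\langle1_{W\cap D}\rangle_v+e_t(v,W)+\kappa/R.\tag{10}$$

If $W\subseteq D$, this follows from $s^{j+1}\le1$ and $z\ge\delta$. Otherwise pick $x_0\in W\setminus D$, so that $\sum_cy_c^j(x_0)=\langle s^j\rangle_{x_0}\le z$. Let $g_c$ be the maximum of $\varphi(y_c^j)$ on $W$. Then $g_c\le1$ and $g_c\le\varphi(y_c^j(x_0))+5b\kappa$. Write $g^*$ for the largest of the $g_c$ and $\bar g$ for their average. By (8),

$$
\begin{aligned}
\langle1_Ws^{j+1}\rangle_v&\le g^*\langle1_{W\cap L_t}\rangle_v+\bar g\,\langle1_{W\setminus L_t}\rangle_v+\kappa/R\\
&\le\big(\theta_tg^*+(1-\theta_t)\bar g\big)\langle1_W\rangle_v+e_t(v,W)+\kappa/R.
\end{aligned}
$$

Lemma 5.3 bounds the coefficient of $\langle1_W\rangle_v$ by $z-\delta+5b\kappa$, which proves (10).

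If $D$ is small, summing (10) over $W$ and using (9) shows that, outside a small set,

$$\langle s^{j+1}\rangle_v\le z-\delta+(5b+3k+2)\kappa=z-\delta/2.$$

For $j=J$ and $z=1$, the set $D$ is empty. By induction on $i\le k$, the set where $\langle s^{J+i}\rangle$ exceeds $\max\{\theta_t,1-i\delta/2\}$ is small. In particular, $D$ is small for $j=J+k$ and $z=\theta_t$.

Use (10) with these values, together with (7) at time $t+1$. Since $\theta_t-\delta+(5b+1)\kappa\le\theta_{t+1}$, outside a small set we have

$$e_{t+1}(v,W)\le e_t(v,W)+\langle1_{W\cap D}\rangle_v+2\kappa/R.$$

Summing over $W$ gives (9) for $t+1$.

At $t=k$, (9) yields $\langle1_{L_k}\rangle_v\le\theta_*+3k\kappa\le2\theta_*$ outside a small set. By (6), $B(\sigma_{k+1})$ is small. ∎

*Proof of Theorem 5.1.* We have $(\ln n)^2/\Delta\le\Delta^{-1/3}$. So for large $n$, the factors $C(\ln n)^2/\Delta$ in Lemma 5.5 and $C/\sqrt\Delta$ in Lemma 5.2 are both at most $\Delta^{-1/4}$.

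Run two copies from arbitrary colorings for $\lfloor4\ln n/\ln\Delta\rfloor+1$ blocks of $k+1$ steps. Then run $\lceil12\ln n/\ln\Delta\rceil$ further steps, using the coupling of Lemma 5.2 whenever both copies are balanced. By Lemma 5.5, except with probability $Cn^{-4}\ln n$, both copies are balanced at the end of the first stage and remain so throughout the second.

The probability that they remain balanced and yet differ at the end is at most $n\cdot n^{-3}$. Hence they agree with probability at least $1-1/n$ after at most $C\ln n/\ln\Delta$ steps. Repeating this $\lceil\ln(1/\epsilon)/\ln n\rceil$ times proves the theorem. ∎

## 6. COUPLING FROM THE PAST

Either bounding chain yields exact samples. Run it from $(\varnothing,E)$ for the number of steps in Theorem 4.1 or Theorem 4.3, and record all random choices of the coupling. These choices define a map $F$ on edge sets, which moves each state by that many Swendsen-Wang steps. With probability at least $1/2$, the bounding chain certifies that $F$ is constant.

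Draw independent maps $F_1,F_2,\dots$ until some $F_j$ is certified. By the theorem of Propp and Wilson [17], the value of $F_1\circ\cdots\circ F_j$ has distribution exactly $\pi$, and coloring its components gives an exact Potts sample. The expected number of maps is at most two. Thus for $p\Delta\le b<1/2$ and large $\Delta$, an exact sample takes $O(\ln n/\ln\Delta)$ steps in expectation. Under the hypotheses of Theorem 4.3 it takes $O(Q+\ln n)$.

## 7. CONCLUSIONS

When $p\Delta$ is a constant below $b_Q$ and $\Delta\ge(\ln n)^3$, the worst-case mixing time of Swendsen-Wang over all graphs has order $\ln n/\ln\Delta$. When $p\Delta$ is a constant below $1/2$, a bounding chain certifies complete coupling at the same speed, and for this $\Delta$ need only exceed a constant.

Two questions remain. Theorem 5.1 couples only two copies, so it does not detect complete coupling, and we do not know whether an efficient bounding chain can reach $b_Q$ exactly. Also, Theorems 4.3 and 5.1 use the assumption $\Delta\ge(\ln n)^3$ to control all neighborhoods at once. We have not shown that a large constant degree is enough.

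## REFERENCES

[1] A. Basak and S. Mukherjee, Universality of the mean-field for the Potts model, Probab Theory Related Fields 168 (2017), 557–600.

[2] S. Bhandari and S. Chakraborty, Improved bounds for perfect sampling of k-colorings in graphs, Proc 52nd Symp Theory of Computing, 2020.

[3] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda, On mixing of Markov chains: Coupling, spectral independence, and entropy factorization, arXiv:2103.07459.

[4] A. Blanca, R. Gheissari, H. Park, and X. Zhang, Rapid mixing of Potts Glauber dynamics throughout uniqueness, arXiv:2610.42059.

[5] S. Boucheron, G. Lugosi, and P. Massart, Concentration inequalities: A nonasymptotic theory of independence, Oxford University Press, Oxford, 2013.

[6] R. Bubley and M. Dyer, Path coupling: A technique for proving rapid mixing in Markov chains, Proc 38th Symp Foundations of Computer Science, 1997, pp. 223–231.

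[7] M. Dyer and A. Frieze, Randomly coloring graphs with lower bounds on girth and maximum degree, Random Struct Alg 23 (2003), 167–179.

[8] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann Probab 20 (1992), 1893–1901.

[9] A. Galanis, D. Štefankovič, and E. Vigoda, Swendsen-Wang algorithm on the mean-field Potts model, arXiv:1502.06593.

[10] R. Gheissari, E. Lubetzky, and Y. Peres, Exponentially slow mixing in the mean-field Swendsen-Wang dynamics, Ann Inst H Poincaré Probab Statist 56 (2020), 68–86.

[11] H. Guo and C. Pan, Degree-free block factorization of entropy from spectral independence, arXiv:2612.46366.

[12] T. P. Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, Proc 47th Symp Foundations of Computer Science, 2006, pp. 39–46.

[13] M. Huber, A bounding chain for Swendsen-Wang, Random Struct Alg 22 (2003), 43–59.

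[14] Y. Long, A. Nachmias, W. Ning, and Y. Peres, A power law of order 1/4 for critical mean-field Swendsen-Wang dynamics, arXiv:1107.2970.

[15] K. Marton, Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration, Ann Probab 24 (1996), 857–866.

[16] D. Nam and A. Sly, Cutoff for the Swendsen-Wang dynamics on the lattice, arXiv:1805.04227.

[17] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Struct Alg 9 (1996), 223–252.

[18] R. Swendsen and J.-S. Wang, Nonuniversal critical dynamics in Monte Carlo simulations, Phys Rev Lett 58 (1987), 86–88.
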